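# Corners of Optimal Regions for Binary Search Trees, Facets and Segments

Claude

*Autonomous unpublished manuscript*

**Abstract** *When $n$ keys carry variable nonnegative weights, the weight space splits into optimal regions, one for each binary search tree (BST). Onishi and Hoshi obtained this subdivision from the convex hull of the level vectors of all BSTs, with the time bound $2^{O(n^2)}$.*

*In this paper, we ask how complicated the subdivision really is. It has fewer than $4^n$ regions, but we prove that it has $n^{\Theta(n)}$ corners (extreme rays) and that the convex hull has $n^{\Theta(n)}$ facets. Both can be listed in $n^{O(n)}$ time. We also prove that the largest number of regions crossed by a line segment is $n^{\Theta(\log n)}$. The constants in these exponents are not determined.*

## 1 Introduction

Let $a_1<\dots<a_n$ be keys with a weight $\boldsymbol w$ in $\boldsymbol W_n=\mathbb R_{\ge0}^n$. The *level vector* $\boldsymbol l(T)=(l_1,\dots,l_n)$ of a BST $T$ lists the distances of the keys from the root, and $E(T,\boldsymbol w)=\boldsymbol l(T)\cdot\boldsymbol w$. A tree minimizing $E(T,\boldsymbol w)$ is *optimal*, and one can be found in $O(n^2)$ time [8]. The *optimal region* $R(T)$ is the cone of all weights in $\boldsymbol W_n$ for which $T$ is optimal. The set $\mathcal L_n$ of level vectors has $C_n<4^n$ elements, where $C_n$ is the Catalan number.

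Onishi and Hoshi [12] proved that every BST is the only optimal tree for some weight. They computed the regions by constructing $\mathrm{conv}(\mathcal L_n)$, and estimated the time by the general bound $O(C_n^{\lfloor n/2\rfloor})$, which is $2^{\Theta(n^2)}$.

We call an extreme ray of an optimal region a *corner*. Since $R(T)$ is the normal cone of $\mathrm{conv}(\mathcal L_n)+\boldsymbol W_n$ at $\boldsymbol l(T)$, the corners are the inner facet normals of this polyhedron. Let $\kappa_n$ be the number of corners and $f_n$ the number of facets of $\mathrm{conv}(\mathcal L_n)$. Sadeh, Kaplan and Zwick [13] enumerated the corners by computer for small $n$, and found $\kappa_3=9$, $\kappa_4=32$ and $\kappa_5=145$. We know of no earlier estimate of the growth of $\kappa_n$ or $f_n$ beyond the bounds valid for all polytopes.

We study two questions about the size of the subdivision. The first is how fast $\kappa_n$ and $f_n$ grow. The second is how often the optimal tree must change when the weight moves along a straight line. We say that a segment in $\boldsymbol W_n$ *crosses* $s$ regions if $s$ is the least number of optimal regions covering it. Equivalently, $\min_T E(T,\boldsymbol w)$ has $s$ linear pieces on the segment. Let $s_n$ be the largest such $s$. Logarithms are to base 2.

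In Section 2, we prove $f_n,\kappa_n\le(n+1)(4n)^n$ for $n\ge3$ and give an algorithm with a corresponding running time.

In Section 3, we describe a family of nearly complete trees whose costs can be prescribed with much freedom. Both lower bounds rest on it.

In Section 4, we prove $f_n,\kappa_n\ge(\lfloor n/114\rfloor-5)!$ for $n\ge570$. Hence both numbers are $n^{\Theta(n)}$.

In Section 5, we prove $s_n=n^{\Theta(\log n)}$.

In Section 6, we compare these results with the associahedron, the Huffman polytope and parametric shortest paths.

## 2 Construction of the Convex Hull

In this section we bound $f_n$ and $\kappa_n$ from above by a volume argument, of the kind used for 0/1-polytopes [14]. We assume $n\ge3$.

### 2.1 Volume

The polytope $\mathrm{conv}(\mathcal L_n)$ has dimension $n$. For $n=3$ this is checked directly. For larger $n$, the trees with root $a_n$ give a copy of $\mathrm{conv}(\mathcal L_{n-1})$ in the hyperplane $l_n=0$, and the other trees lie outside this hyperplane.

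Let $\mathcal M_n$ consist of the level vectors and their translates by the unit vectors $\boldsymbol e_1,\dots,\boldsymbol e_n$. For $\boldsymbol w\ge\boldsymbol 0$, the faces minimizing $\boldsymbol w$ on $\mathrm{conv}(\mathcal M_n)$ and on $\mathrm{conv}(\mathcal L_n)+\boldsymbol W_n$ have the same affine hull. So the corners are the nonnegative inner facet normals of $\mathrm{conv}(\mathcal M_n)$.

Every level vector satisfies
$$l_1+\sum_{i=1}^{n-1}|l_{i+1}-l_i|+l_n=2(n-1).$$
Indeed, the zero at the root splits the left side into two parts, and by induction a subtree of the root with $n'$ keys contributes $2n'$.

Therefore the map $\boldsymbol l\mapsto(l_1,l_2-l_1,\dots,l_n-l_{n-1})$ sends $\mathcal M_n$ into the $\ell_1$-ball of radius $2n$. This map has determinant 1, and the ball has volume $(4n)^n/n!$. An $n$-simplex with integer vertices has volume at least $1/n!$. Thus a triangulation of any full-dimensional polytope in $\mathrm{conv}(\mathcal M_n)$ with integer vertices uses at most $(4n)^n$ simplices, provided the simplices also have integer vertices.

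### 2.2 Algorithm

We use the beneath-beyond method [3] and keep a triangulation.

**Algorithm 1** Computation of all facets

Input: $\mathcal S=\mathcal L_n$ or $\mathcal S=\mathcal M_n$
Output: the facets of $\mathrm{conv}(\mathcal S)$

1. Start with a simplex spanned by $n+1$ affinely independent points of $\mathcal S$.
2. Take the other points $\boldsymbol p$ in turn. Join $\boldsymbol p$ to every boundary $(n-1)$-simplex whose hyperplane has $\boldsymbol p$ strictly on its outer side, and update the boundary.
3. Output the distinct hyperplanes of the boundary simplices.

By Section 2.1 there are never more than $(n+1)(4n)^n$ boundary simplices. There are at most $(n+1)4^n$ points. Each visibility test takes time polynomial in $n$, and the boundary can be updated by sorting. We have shown the following.

**Theorem 1** *For $n\ge3$ we have $f_n,\kappa_n\le(n+1)(4n)^n$. All facets of $\mathrm{conv}(\mathcal L_n)$ and all corners can be listed in $(16n)^n\,n^{O(1)}$ time.*

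## 3 Nearly Complete Trees

In this section we prepare the trees and weights for the lower bounds. For a positive integer $\rho$, let $\nu(\rho)$ be the exponent of 2 in $\rho$, and put $\eta(\rho)=\nu(\rho)+1$. In the perfect BST with $2^k-1$ keys, the $\rho$th key has level $k-\eta(\rho)$.

### 3.1 Cells and tolls

Let $c,k,r$ be positive integers with
$$2c=2^k-1+r,\qquad r\le c,$$
and let $n=3c$. Divide the keys into $c$ *cells* of three consecutive keys. The middle key of a cell is *light* and the other two are *heavy*. We number the heavy keys $1,\dots,2c$, so that cell $j$ contains the heavy keys $2j-1$ and $2j$. A weight is written $(\boldsymbol u,\boldsymbol x)$, where $u_h$ belongs to heavy key $h$ and $x_j$ to the light key of cell $j$.

Let $X$ be a set of $r$ cells, called *folded*. The tree $T_X$ is built as follows.

- The heavy keys $2j-1$ with $j\in X$ are called *deep*.
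- The other $2^k-1$ heavy keys are called *upper*, and form a perfect tree.
- A deep key is put on level $k$, with the light key of its cell as its child.
- The remaining light keys are put on level $k$.

Let $\rho_X(h)$ be the rank of $h$ among the upper keys. For every $\boldsymbol w=(\boldsymbol u,\boldsymbol x)\in\mathbb R^n$,
$$E(T_X,\boldsymbol w)=k\sum_{i=1}^n w_i+\sum_{j\in X}x_j-\sum_{h\text{ upper}}u_h\,\eta(\rho_X(h)).\tag{1}$$

Consider the weight $\boldsymbol w^0$ that is 1 on heavy keys and 0 on light keys. Level $i$ holds at most $2^i$ keys. So a tree is optimal for $\boldsymbol w^0$ exactly when heavy keys fill the levels $0,\dots,k-1$ and the other $r$ heavy keys lie on level $k$.

In such a tree, no two heavy keys on level $k$ are consecutive, so they lie in a set $X$ of $r$ different cells. The light keys of these cells are on level $k+1$, and the other light keys are on level $k$. Thus the tree has the form of $T_X$, except that either heavy key of a folded cell may be the deep one. Formula (1) holds for it as well.

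A *toll system* declares each cell *open* or *closed*, with at least $r$ open cells. It gives a real *toll* $t_j$ to each open cell and a real *bonus* $b_h$ to each heavy key of a closed cell. A set $X$ of $r$ open cells is *admissible*. The *offset* $d_X(h)$ of a heavy key in a closed cell is the number of cells of $X$ to its left. We define
$$\mathrm{cost}(X)=\sum_{j\in X}t_j-\sum_{h\text{ in a closed cell}}b_h\,\eta(h-d_X(h)).$$

Put $b_h=0$ in open cells, and take the weight
$$u_h=1+\varepsilon b_h,\qquad x_j=\begin{cases}\varepsilon(K+t_j)&j\text{ open},\\ \varepsilon K^2&j\text{ closed}.\end{cases}\tag{2}$$
It has the form $\boldsymbol w^0+\varepsilon\boldsymbol v$. For small $\varepsilon>0$, its optimal trees are those that minimize $E(T,\boldsymbol v)$ among the optimal trees for $\boldsymbol w^0$.

Ignore the first term of (1), which is common to all these trees. A tree with an admissible set $X$ then has the value $rK+\mathrm{cost}(X)$ under $\boldsymbol v$. A tree that folds a closed cell has a value at least $K^2-O(1)$ as $K\to\infty$. This proves the next lemma.

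**Lemma 1** *If $K$ is large enough and then $\varepsilon>0$ is small enough, the weight (2) is positive, and $T_X$ is optimal for every admissible $X$ of minimum cost. In every optimal tree, the cells whose light key has level $k+1$ form an admissible set of minimum cost.*

The lemma extends to $n>3c$. Give the extra keys $a_{3c+1},\dots,a_n$ rapidly increasing large weights. In every optimal tree they then form a path above the first $3c$ keys. We add this path to each $T_X$, which changes no difference $E(T_{X'},\boldsymbol w)-E(T_X,\boldsymbol w)$.

### 3.2 Windows

Let $D=2^p\ge2$. A *window of width $D$* is a run of $D/2$ closed cells. Its $D$ heavy keys have a common offset $d$, and its contribution to the cost is $-\sum_h b_h\eta(h-d)$. We show that this function of $d$ can be prescribed.

Let $d_1,\dots,d_s$ be offsets that are distinct modulo $D$. Let $h_i$ be the heavy key of the window with $h_i\equiv d_i\pmod D$. Since $\eta(\rho)$ counts the powers of 2 dividing $\rho$,
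$$\eta(h_j-d_i)=\sum_{q=0}^{p-1}[\,d_i\equiv d_j \bmod 2^q\,]+\bigl(\eta(h_i-d_i)-p\bigr)[\,i=j\,],$$
where a bracket is 1 if its condition holds and 0 otherwise.

Each matrix in the sum is the indicator of an equivalence relation, so it is positive semidefinite. The last term is a diagonal matrix with positive diagonal entries. Hence the matrix $(\eta(h_j-d_i))_{i,j}$ is nonsingular.

**Lemma 2** *On any set of offsets that are distinct modulo $D$, a window of width $D$ can be given arbitrary real contributions by a choice of its bonuses.*

### 3.3 Exchange of two cells

Let $j<j'$, $j\notin X$ and $j'\in X$. Let $X'$ be obtained from $X$ by replacing $j'$ with $j$. List the heavy keys from $2j-1$ to $2j'-1$ that are upper in at least one of $T_X$ and $T_{X'}$, as $h_0<h_1<\dots<h_s$.

The rank of $h_a$ in $T_{X'}$ equals the rank of $h_{a-1}$ in $T_X$, and all other heavy keys keep their levels. So (1) gives the following.

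**Lemma 3** *If $\boldsymbol w=(\boldsymbol u,\boldsymbol x)\in\mathbb R^n$ satisfies $E(T_X,\boldsymbol w)=E(T_{X'},\boldsymbol w)$, then*
$$x_j-x_{j'}=\sum_{a=1}^s(u_{h_a}-u_{h_{a-1}})\,\eta(\rho_{X'}(h_a)).$$

## 4 Number of Corners and Facets

In this section we associate a corner and a facet with each permutation $\sigma$ of $\{1,\dots,m\}$, using $O(m)$ keys. We build a family of simultaneously optimal trees whose ties force $m$ light weights to form an arithmetic progression in the order given by $\sigma$.

### 4.1 A weight for each permutation

Let $D\ge16$ be a power of 2, and put
$$m=\tfrac D2-6,\qquad z=m+8,\qquad N=z+m=D-4,$$
$$r=3D-3,\qquad 2^k=16D,\qquad c=\tfrac{19}2D-2.$$
Then $2c=2^k-1+r$ and $r=2D+1+N$. From left to right, the cells form the following blocks.

| Block | Number of cells | Content |
|---|---|---|
| $A$ | $2D+1$ | open, toll 0 |
| $U$ | $2D$ | window of width $4D$ |
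| padding | $D/2+2$ | closed, bonus 0 |
| $B$ | $N$ | open; seven tolls 0, then $0,\sigma(1),0,\sigma(2),\dots,0,\sigma(m),0$ |
| $V$ | $D/2$ | window of width $D$ |
| $P$ | $3D-2$ | open; toll 1 in positions $2,4,\dots,2(N+1)$, toll 0 elsewhere |
| padding | $D/2+1$ | closed, bonus 0 |

We call an open cell of toll 0 *free*. Block $B$ has $z$ free cells and block $P$ has $2D+1$.

The last heavy key of $B$ is $11D-2$, and the first heavy key of $P$ is $12D-1$. If $11D-2\le h\le12D-1$ and $0\le d\le N+1$, then $10D<h-d<12D$. So $h-d$ is not a multiple of $2D$, and
$$\eta(h-d)=\eta(h-d-2D).\tag{3}$$

Let $F(p)=1+2+\dots+(p-z)$, with $F(p)=0$ for $p\le z$. For $0\le p\le N$, this is the least total toll of $p$ cells of $B$. We choose the two windows by Lemma 2.

- The window $V$ contributes $-F(d-1)$ at offset $d$, for $0\le d\le N+1$. By (3) it contributes the same amount at offset $d+2D$.
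- The window $U$ contributes $-m$ at offset 0, and 0 at offset $2D+1$. At the offsets $1,\dots,2D$ it contributes so much that no set of minimum cost has such an offset.

Consider an admissible set with $p$ cells in $B$. If it contains no cell of $A$, it has $2D+1+N-p$ cells in $P$. Its least possible cost is
$$-m+F(p)-F(p-1)+(N-p)=\max(z-p,0).$$
If it contains all of $A$, it has $N-p$ cells in $P$, and $V$ has offset $2D+p+1$. Its least possible cost is $F(p)-F(p)=0$.

Hence the minimum cost is 0, and it is attained by all sets of the following two types.

- **Type I** ($0\le i\le m$): the free cells of $B$, the cells of $B$ with tolls $1,\dots,i$, the free cells of $P$, and any $m-i$ cells of $P$ with toll 1.
- **Type II** ($0\le p\le N$): all of $A$, any $p$ cells of $B$ of total toll $F(p)$, and any $N-p$ free cells of $P$.

Let $\mathcal T_\sigma$ be the family of trees $T_X$ for these sets, and let $\boldsymbol w^\sigma$ be the weight given by Lemma 1. Every tree of $\mathcal T_\sigma$ is optimal for $\boldsymbol w^\sigma$.

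### 4.2 Consequences of the ties

Let $\boldsymbol w=(\boldsymbol u,\boldsymbol x)$ be any real vector, with entries of any sign, that gives the same value to all trees of $\mathcal T_\sigma$.

*Heavy keys of $B$.* Let $j$ and $j+2$ be free cells among the last $2m+1$ cells of $B$. For $0\le e\le7$, take the set of Type II consisting of $A$, of $e$ of the first seven cells of $B$, of cell $j+2$, and of $N-e-1$ free cells of $P$. Replacing $j+2$ with $j$ gives another set of Type II. With $h_a=2j-1+a$, Lemma 3 gives
$$x_j-x_{j+2}=\sum_{a=1}^4(u_{h_a}-u_{h_{a-1}})\,\eta(h_a-2D-2-e).\tag{4}$$

We have $\eta(\rho)\ne\eta(\rho-4)$ exactly when 4 divides $\rho$. Fix $a$, and choose $e\in\{0,1,2,3\}$ so that 4 divides $h_a-2D-2-e$. When equation (4) for $e+4$ is subtracted from equation (4) for $e$, only the $a$th term remains. Thus $u_{h_a}=u_{h_{a-1}}$.

Letting $j$ vary, we find that all heavy keys from the eighth cell of $B$ up to key $11D-3$ have the same weight $\beta$.

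*Heavy keys of $P$.* Let $j$ and $j+2$ be the first and third cells of $P$, which are free. For $0\le e\le7$, take a set of Type II with $p=N-e-1$ whose cells in $P$ are $j+2$ and $e$ of the last seven cells. Replace $j+2$ with $j$.

Lemma 3 gives (4) with $\eta(h_a-r+e)$ in place of $\eta(h_a-2D-2-e)$. The same subtraction shows that the first five heavy keys of $P$ have the same weight $\gamma$.

*Light keys of $B$.* Let $j_i$ be the cell of $B$ with toll $i$. Let $j''$ and $j'$ be the first and second cells of $P$, whose tolls are 0 and 1. Define
$$\Psi(d)=\sum_{h=11D-2}^{12D-1}(u_h-u_{h-1})\,\eta(h-d).$$

Suppose that $j_i$ replaces $j'$ or $j''$ in some admissible set, and that $V$ has offset $d$ afterwards. In the list of Lemma 3, the keys before $11D-2$ have weight $\beta=u_{11D-3}$. The keys $11D-2,\dots,12D-2$ all occur, with ranks $h-d$. The later keys have weight $\gamma=u_{12D-1}$, and the first of them has rank $12D-1-d$. So the sum in Lemma 3 equals $\Psi(d)$.

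Let $1\le i\le m$. Take a set of Type I with parameter $i-1$ that contains $j'$, and replace $j'$ with $j_i$. The result is again of Type I, so
$$x_{j_i}-x_{j'}=\Psi(z+i).$$
Next take a set of Type II with $p=z+i-1$ that contains $j''$, and replace $j''$ with $j_i$. The result is again of Type II, so by (3)
$$x_{j_i}-x_{j''}=\Psi(2D+z+i+1)=\Psi(z+i+1).$$
Comparing the first equation for $i+1$ with the second for $i$, we obtain the following.

**Lemma 4** *Put $\delta(\boldsymbol w)=x_{j'}-x_{j''}$. If $\boldsymbol w\in\mathbb R^n$ gives the same value to all trees of $\mathcal T_\sigma$, then $x_{j_{i+1}}-x_{j_i}=\delta(\boldsymbol w)$ for $1\le i<m$.*

### 4.3 Counting

The linear form $\delta$ does not depend on $\sigma$, and neither does the set of cells $\{j_1,\dots,j_m\}$. If a vector as in Lemma 4 has $\delta>0$, sorting its light weights on these cells recovers $\sigma$. Also, $\delta(\boldsymbol w^\sigma)=\varepsilon>0$ by (2).

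The intersection of the regions $R(T)$, $T\in\mathcal T_\sigma$, is a face of each of them and contains $\boldsymbol w^\sigma$. It is a pointed cone, so $\boldsymbol w^\sigma$ is a sum of vectors on corners lying in it. One of these vectors has $\delta>0$, and it satisfies the assumption of Lemma 4. Its corner therefore determines $\sigma$, and $\kappa_n\ge m!$.

Similarly, $\boldsymbol w^\sigma$ is a nonnegative combination of the inner normals of those facets of $\mathrm{conv}(\mathcal L_n)$ that contain the face minimizing $\boldsymbol w^\sigma$. Each such facet contains the level vectors of all trees of $\mathcal T_\sigma$. One of the normals has $\delta>0$ and determines $\sigma$. Thus $f_n\ge m!$.

The construction works whenever $n\ge3c=\frac{57}2D-6$. For $n\ge570$, the largest permitted $D$ satisfies $D\ge16$ and $57D>n$. Hence $m>n/114-6$. Together with Theorem 1, this proves the main result.

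**Theorem 2** *For $n\ge570$,*
$$\bigl(\lfloor n/114\rfloor-5\bigr)!\ \le\ f_n,\ \kappa_n\ \le\ (n+1)(4n)^n .$$
*In particular, the subdivision has $n^{\Theta(n)}$ corners, and $\mathrm{conv}(\mathcal L_n)$ has $n^{\Theta(n)}$ facets.*

There are fewer than $4^n$ regions, so we also get the following.

**Corollary 1** *Some single optimal region has $n^{\Omega(n)}$ corners. Listing all corners, or all facets of $\mathrm{conv}(\mathcal L_n)$, takes $n^{\Omega(n)}$ time, so Algorithm 1 is optimal up to the constant in the exponent.*

## 5 Optimal Regions along a Segment

In this section the weight is an affine function of one parameter $\lambda$.

### 5.1 Upper bound

We adapt Gusfield's halving argument for shortest paths [5] to trees; see [6] for arguments of this kind for monotone circuits. The quantity $E(T,\boldsymbol w)+\sum_iw_i$ is the sum, over all nodes, of the total weight of the subtree at that node.

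A *fragment of type $(I,J)$* is a BST on an interval $I$ of keys from which a subtree with key set $J$ has been cut out. The subtree may be an empty one at a specified position. The *size* of the fragment is $|I|-|J|$. Its cost is the above sum over the remaining nodes, where the weights of $J$ still count in the subtrees containing $J$. A whole tree is a fragment with an empty subtree cut out at its left end.

The least cost for a given type is a concave piecewise linear function of $\lambda$. Let $\pi(s)$ be the largest number of its pieces over all types of size at most $s$. Then $\pi(0)=1$.

Take a fragment of size $s\ge1$. On the path from its root to $J$, let $v$ be the last node whose subtree has more than $s/2$ keys outside $J$. Removing $v$ leaves two fragments of size at most $s/2$ and one whole subtree $S$. If $S$ is not empty, remove a lowest node $v'$ of $S$ whose subtree has more than $|S|/2$ keys. This cuts $S$ into three fragments of size at most $s/2$.

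The types of these fragments are determined by $v$, $v'$ and the ends of their intervals, which leaves at most $n^6$ possibilities. Conversely, any fragments of these types can be reassembled. So the least cost is a minimum of at most $n^6$ functions. Each is a linear function plus at most five least costs for types of size at most $s/2$.

For concave piecewise linear functions, the number of pieces of a sum or a minimum is at most the total number of pieces. Hence $\pi(s)\le5n^6\,\pi(\lfloor s/2\rfloor)$, and
$$s_n\le(5n^6)^{\log n+1}.\tag{5}$$

### 5.2 Lower bound

We make the optimal tree spell out the digits of $\lambda$. This idea comes from the lower bounds for parametric shortest paths [1, 10, 4]. Here it is carried out with tolls and windows.

Let $t\ge2$, and put
$$q=4^t,\quad Q=2q,\quad \ell=2^t-1,\quad D=8^t,\quad r=D-1,\quad 2^k=2\cdot16^t.$$
Then $c=16^t+D/2-1$ and $3c\le4\cdot16^t$.

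Take $\ell$ groups of $q-1$ open cells, each followed by a window of width $D$. After them put $r$ open cells of toll 0. This uses fewer than $16^t$ cells, and the rest are closed with bonus 0.

Let $y_i$ be the number of folded cells in group $i$. Since $\ell(q-1)\le r$, every $\boldsymbol y\in\{0,\dots,q-1\}^\ell$ occurs for some admissible set. The $i$th window has offset $d_i=y_1+\dots+y_i<D$. Put $d_0=0$ and
$$\Delta_i=\tfrac12(d_i^2-d_{i-1}^2)=y_id_{i-1}+\tfrac12y_i^2 .$$
For $0\le v<t$, define
$$\Phi_v=\sum_{\substack{1\le i\le\ell\\ \nu(i)=v}}\Bigl(\tfrac12y_i^2-Q^v\lambda y_i+\sum_{v'<v}Q^{v-v'}\bigl(\Delta_{i+2^{v'}}-\Delta_{i-2^{v'}}\bigr)\Bigr).$$

For $\theta>0$, we can make $\sum_v\theta^v\Phi_v$ the least cost of an admissible set with counts $\boldsymbol y$. Give the cells of group $i$ the tolls
$$\theta^{\nu(i)}\bigl(s-\tfrac12-Q^{\nu(i)}\lambda\bigr),\qquad s=1,\dots,q-1.$$
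The $y_i$ cheapest of them supply the first two terms. The remaining terms are a linear combination of $d_1^2,\dots,d_\ell^2$ that does not depend on $\lambda$. The windows supply them by Lemma 2.

Now let $\lambda=\sum_{v<t}\alpha_vQ^{-v}$ with digits $\alpha_v\in\{0,\dots,q-1\}$. We claim that the unique lexicographic minimizer of $(\Phi_0,\dots,\Phi_{t-1})$ is $y_i=\alpha_{\nu(i)}$.

Suppose that $y_j=\alpha_{\nu(j)}$ is already fixed whenever $\nu(j)<v$. Let $\nu(i)=v$ and $v'<v$. Both indices $i\pm2^{v'}$ have $\nu=v'$, so
$$\Delta_{i+2^{v'}}-\Delta_{i-2^{v'}}=\alpha_{v'}\sum_{j=i-2^{v'}}^{i+2^{v'}-1}y_j=\alpha_{v'}y_i+\text{constant}.$$
The last step holds because every $j\ne i$ in the sum has $\nu(j)\le v'$. Therefore, up to a constant,
$$\Phi_v=\sum_{\nu(i)=v}\tfrac12(y_i-\mu)^2,\qquad \mu=Q^v\lambda-\sum_{v'<v}Q^{v-v'}\alpha_{v'}.$$
We have $0\le\mu-\alpha_v\le(q-1)/(Q-1)<\frac12$. So $\Phi_v$ is minimized exactly when $y_i=\alpha_v$ for all $i$ with $\nu(i)=v$. The claim follows by induction on $v$.

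There are $q^t$ such values of $\lambda$, all in $[0,q]$. Choose $\theta$ so small that, for each of them, the lexicographic minimizer is the unique minimizer of $\sum_v\theta^v\Phi_v$. Then choose $K$, $\varepsilon$ and the weights of any extra keys so that Lemma 1 applies to all these values and the weight (2) is positive on $[0,q]$.

The weight (2) traces a segment as $\lambda$ runs over $[0,q]$. At each of the $q^t$ values, every optimal tree determines $\boldsymbol y$, and hence the digits of $\lambda$. No tree is therefore optimal at two of these values. So $s_n\ge q^t=2^{2t^2}$ whenever $n\ge4\cdot16^t$. Taking $t=\lfloor(\log n-2)/4\rfloor$ and recalling (5), we obtain the following.

**Theorem 3** *As $n\to\infty$,*
$$n^{\frac18\log n-O(1)}\le s_n\le n^{6\log n+O(1)}.$$
*The lower bound is attained on a segment of positive weights.*

## 6 Relation with Other Polytopes and Shortest Paths

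### 6.1 Associahedron

The associahedron for $n$ keys has the same number of vertices as $\mathrm{conv}(\mathcal L_n)$, and each of its edges corresponds to an edge of $\mathrm{conv}(\mathcal L_n)$ [12]. It has only $(n+2)(n-1)/2$ facets, one for each diagonal of an $(n+2)$-gon. Theorem 2 shows that the resemblance does not extend to facets.

### 6.2 Huffman polytope

The closest earlier result we know is due to Nguyen, Nguyen and Maurras [11]; see also [7]. They showed that the convex hull of the leaf-depth vectors of Huffman trees has $2^{\Omega(n\log n)}$ facets. That polytope is invariant under all permutations of the coordinates, so one facet with many distinct coefficients yields many others. Castillo and Ferroni [2] recently used the permutohedron to construct 0/1-polytopes with almost factorially many facets.

The order of the keys leaves $\mathrm{conv}(\mathcal L_n)$ without such a symmetry, and the permutations have to be produced by ties. In Section 4 the sums of the $p$ cheapest tolls are made to tie for all $p$ by subtracting a quadratic function. This is the familiar mechanism by which permutations index the linear pieces of a Lovász extension [9]. The additional work is to force that quadratic function by the ties themselves, which is why $V$ is used at offsets in two ranges.

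### 6.3 Parametric shortest paths

Shortest paths in an $n$-vertex acyclic graph have $n^{\Theta(\log n)}$ pieces in the worst case [1, 5, 10], even for planar graphs [4]. In those constructions one designs the graph and assigns a separate linear function to every edge. For BSTs the recurrence is fixed and only the $n$ key weights can be chosen. Theorem 3 shows that these weights suffice for the same order of growth in the exponent.

## 7 Conclusion

We measured the subdivision into optimal regions in two ways. It has $n^{\Theta(n)}$ corners, and the convex hull of the level vectors has $n^{\Theta(n)}$ facets. Consequently the time needed to list them is $2^{\Theta(n\log n)}$, which replaces the earlier bound $2^{O(n^2)}$. A segment can cross $n^{\Theta(\log n)}$ regions, although the optimal tree at any one of its points is found in quadratic time.

The constants in the exponents remain open. Our bounds place $f_n$ and $\kappa_n$ between $n^{n/114-o(n)}$ and $n^{n+o(n)}$, and we have not tried to optimize the lower constant. It would be interesting to know whether $f_n=n^{n-o(n)}$, and whether $\log s_n/\log^2n$ converges.
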